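# Bayes-optimal subnetworks appear at a finite width under label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-layer linear network of Xue, Whitecross and Mirzasoleiman, pruning at random is equivalent to increasing the weight decay. We ask which estimators a *chosen* mask can imitate, and how wide the network must be. The required width depends only on the angle between the desired predictor and the negative gradient of the training loss at that predictor. For every centered i.i.d. prior of finite variance, pruning followed by ordinary ridge training attains the Bayes risk exactly from an explicit finite width onward. Random pruning attains it at no finite width. Just below the critical width, the optimal excess risk is cubic in the missing width, and we determine its constant, although the optimization over masks is nonconvex. We also find the test loss of the best subnetwork under overwhelming label noise. It equals $1-\frac\gamma\pi\arctan\frac\pi\gamma$, where $\gamma$ is the ratio of width to input dimension.

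## 1 Introduction

Removing weights from a network can improve its test loss when the training labels are noisy. Xue, Whitecross and Mirzasoleiman [18] observed this even for random masks. They explained it in a three-layer linear network, where a random mask of density $\alpha$ turns the ridge parameter $\lambda$ into $\lambda/\alpha$. They left open whether other masks do better.

Their equivalence suggests a more specific question. *A random mask imitates weight decay. Which estimators can a chosen mask imitate, and at what width?* The most important candidate is the posterior mean, which is in general nonlinear in the labels and tied to a basis unrelated to the random features. The features span the input space as soon as $\gamma\ge1$, but this does not settle the question, since the weights are still set by training on the noisy labels.

We answer the question in the model of [18].

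- A predictor can be learned by some subnetwork if and only if the width reaches a threshold determined by one angle (Theorem 1).
- At distance $\Delta$ below the threshold, the least squared error over all masks is asymptotic to an explicit multiple of $\Delta^3$. A mask computed from a few convex programs attains it.
- The threshold for the Bayes risk is always finite. It equals $2$ for the Gaussian prior and is larger for every other prior (Theorem 2).
- However noisy the labels are, some subnetwork has test loss $O(\gamma^{-2})$. We find the exact value at large noise and the order at every noise level (Theorem 3).

## 2 Related Work

**Random features and optimal regularization.** The scaling limit of [18] comes from [19]. With a tuned isotropic penalty, wider random feature models perform better [14]. Cui, Krzakala and Zdeborová [3] argue, at a physics level of rigor, that such models cannot be Bayes optimal at finite width. A mask that depends on the labels removes this limitation in the model of [18].

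**Data-dependent pruning.** The lottery ticket hypothesis [5] concerns subnetworks that perform well when trained in isolation. Kumar, Luo and Sellke [12] show that the information a mask carries about the data acts as additional parameters. LeJeune, Javadi and Baraniuk [13] identify adaptive masking with subquadratic penalties on the trained weights. Pruning also achieves optimal rates in some sparse and quadratic models [16, 8]. These works do not compute the optimum over all masks or a critical width.

**Weighted regression and phase retrieval.** The range of a regression estimate under unknown penalties or weights was studied by Chamberlain and Leamer [2] and by Gilstein and Leamer [7]. Our description of masks by residual signs is of the same kind. One convex piece of the resulting set gives the optimality condition of the phase retrieval program PhaseMax [1, 9]. Its sharp threshold was found by Dhifallah, Thrampoulidis and Lu [4, Theorem 2], and the value $2$ at angle zero goes back to Wendel [17].

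The curve $\Gamma$ below is therefore the curve of [4]. After our reduction and a rounding step, success strictly above it amounts to their theorem. The converse and the cubic law do not follow from it, because they concern all $2^p$ convex pieces. Below the threshold, our problem resembles minimizing the errors of a perceptron above capacity [6]. Our construction there borrows the idea of holding out a few constraints from the cavity method.

## 3 A Chosen Mask Can Replace the Regularizer

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $y\in\mathbb R^n$ be the training data. The network is
$$f(x)=\mu^\top(V\odot M)Wx .$$
The matrix $W\in\mathbb R^{p\times d}$, with rows $w_j$, has independent $\mathcal N(0,1/d)$ entries. The vector $\mu\in\mathbb R^q$ has independent $\mathcal N(0,1/q)$ entries. For a mask $M\in\{0,1\}^{q\times p}$ and $\lambda>0$, the layer $V$ minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\|V\|_F^2$. We write the trained function as $f(x)=\langle\hat\theta(M,\lambda),x\rangle$.

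Throughout, $d\to\infty$ with $p/d\to\gamma\in(0,\infty)$, and $q\to\infty$ at any rate. The abbreviation w.h.p. means with probability tending to one. For a target $t\in\mathbb R^d$, define
$$\mathcal E(t)=\inf_{M,\lambda}\frac1d\|\hat\theta(M,\lambda)-t\|^2 .$$

### 3.1 One Angle Determines the Required Width

The normalized Hessian and negative gradient of the training loss are
$$H=\tfrac dnXX^\top,\qquad r(t)=\tfrac dnX(y-X^\top t).$$
We allow any data and target that are independent of $(W,\mu)$, satisfy $\|H\|\le C_H$ w.h.p., and satisfy in probability
$$\tfrac1d\operatorname{tr}H^2\to\chi>0,\quad \tfrac1d\|t\|^2\to T>0,\quad \tfrac1d\|r(t)\|^2\to R>0,\quad \angle(t,r(t))\to\phi. \tag{1}$$
In particular, $n<d$ is allowed. For $\phi<\pi/2$, let $\omega\in(0,\pi/2]$ solve $\omega\cot\omega=\sin^2\phi$, and put
$$\Gamma(\phi)=\frac\pi\omega,\qquad C_\phi=\frac{\omega^2}{12}\left(\frac{\omega-\sin\omega\cos\omega}{\pi\sin^2\omega}\right)^3 .$$
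For $\phi\ge\pi/2$, put $\Gamma(\phi)=\infty$.

**Theorem 1.** *Under these assumptions, write $\Gamma=\Gamma(\phi)$.*

*(a) If $\gamma\ge\Gamma$, then $\mathcal E(t)\to0$ in probability.*

*(b) If $\gamma<\Gamma$, there is $c>0$ such that $\mathcal E(t)\ge c$ w.h.p.*

*(c) Let $\phi<\pi/2$. For every $\nu>0$ there is $\Delta_0>0$ such that, if $0<\Gamma-\gamma<\Delta_0$, then w.h.p.*
$$1-\nu\ \le\ \frac{\mathcal E(t)}{C_\phi\,(R/\chi)\,(\Gamma-\gamma)^3}\ \le\ 1+\nu .$$

The proof is in Appendices A.2–A.4.

For example, suppose $t$ minimizes $\frac d{2n}\|X^\top t-y\|^2+\Omega(t)$ for a convex penalty $\Omega$. Then $r(t)\in\partial\Omega(t)$, so $\langle t,r(t)\rangle\ge\Omega(t)-\Omega(0)$. When this difference is of order $d$, the angle is acute and a finite width suffices. Ridge regression on the raw inputs has $\phi=0$, so its threshold is $2$.

### 3.2 Finite Width Can Be Bayes Optimal

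We now use the data model of [18] with a general prior. The inputs are independent $\mathcal N(0,I/d)$ vectors, and the labels are independent with $y_i\sim\mathcal N(\langle x_i,\theta\rangle,\sigma^2)$. We let $n/d\to\infty$ and $\sigma^2=\kappa n/d$ for a fixed noise level $\kappa>0$. The entries of $\theta$ are independent copies of a variable $\Theta$ with mean $0$ and variance $1$. The clean test loss is $\|\hat\theta-\theta\|^2/d$.

A *pruning rule* chooses $(M,\lambda)$ as a function of $(X,y,W,\mu)$. Let $\mathrm{Risk}^*$ be the infimum of the expected test loss over all pruning rules. The Bayes risk over all estimators converges to
$$m=\mathbb E\big(\Theta-\mathbb E[\Theta\mid\Theta+\sqrt\kappa Z]\big)^2,$$
where $Z\sim\mathcal N(0,1)$ is independent of $\Theta$.

**Theorem 2.** *Define $\phi\in[0,\pi/2)$ by $\cos^2\phi=m^2/((1-m)(\kappa-m))$. Then $\mathrm{Risk}^*\to m$ if and only if $\gamma\ge\Gamma(\phi)$, that is, if and only if*
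$$\gamma\ge2\qquad\text{and}\qquad 1-\frac\pi\gamma\cot\frac\pi\gamma\ \le\ \frac{m^2}{(1-m)(\kappa-m)} .$$
*As $\gamma\uparrow\Gamma(\phi)$, both $\liminf_d\mathrm{Risk}^*$ and $\limsup_d\mathrm{Risk}^*$ are*
$$m+(1+o(1))\,C_\phi\,(\kappa-m)\,(\Gamma(\phi)-\gamma)^3 .$$
*The threshold equals $2$ exactly when $\Theta$ is Gaussian. In that case the excess risk is asymptotic to $\frac{\pi^2}{384}\frac{\kappa^2}{1+\kappa}(2-\gamma)^3$.*

The proof is in Appendix A.5.

**Chosen vs. random masks.** The limiting risk in [18] for a random mask, with $\lambda=\lambda_0n/d$, can be written as
$$\frac\kappa{1+\kappa}+(1+\kappa)\int\Big(\frac x{x+\lambda_0/\alpha}-\frac1{1+\kappa}\Big)^2\,\mathrm{MP}_\gamma(dx),$$
where $\mathrm{MP}_\gamma$ is the limiting spectral law of $W^\top W$. At every finite width this stays strictly above $\kappa/(1+\kappa)\ge m$, however $\alpha$ and $\lambda_0$ are tuned.

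### 3.3 Good Subnetworks Exist at Any Noise Level

The test loss of the best subnetwork, selected with knowledge of the clean target, is $\mathcal E(\theta)$. Put
$$\Xi(\gamma)=1-\frac\gamma\pi\arctan\frac\pi\gamma .$$

**Theorem 3.** *Consider the setting of Section 3.2.*

*(a) For all $\gamma,\kappa,\nu>0$, w.h.p. $\mathcal E(\theta)\le\Xi(\gamma)+\nu$. If $\kappa$ is large enough in terms of $\gamma$ and $\nu$, then also $\mathcal E(\theta)\ge\Xi(\gamma)-\nu$ w.h.p.*

*(b) There are absolute constants $c,C>0$ such that, for all $\gamma\ge3$ and $\kappa>0$, w.h.p.*
$$c\,\frac{\min(1,\kappa)}{\gamma^2}\le\mathcal E(\theta)\le C\,\frac{\min(1,\kappa)}{\gamma^2}.$$

The proof is in Appendix A.6. As $\kappa\to\infty$ the labels become useless and the Bayes risk tends to $1$. Yet at $\gamma=10$, some subnetwork trained on those labels has test loss about $0.03$. Thus a well-performing subnetwork can exist even when the training data cannot identify it.

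## 4 A Closer Look into the Optimal Masks

Let $\beta=(V\odot M)^\top\mu$ and $\lambda=\lambda_0n/d$. Stationarity in $V$ reads $\lambda_0V_{ij}=\mu_iM_{ij}\langle w_j,r(\hat\theta)\rangle$. Hence
$$\hat\theta=W^\top\beta,\qquad \beta_j=s_j\langle w_j,r(\hat\theta)\rangle,\qquad s_j=\frac1{\lambda_0}\sum_i\mu_i^2M_{ij}\ge0. \tag{2}$$
The mask controls the size of each coefficient, while its sign must agree with the gradient.

Say that a vector in $\mathbb R^p$ has *pattern* $S\subseteq[p]$ if it is nonpositive on $S$ and nonnegative elsewhere. The cones
$$\mathcal C_S=\{v:Wv\text{ has pattern }S\},\qquad \mathcal C_S^*=\{W^\top\beta:\beta\text{ has pattern }S\}$$
are dual to each other. By (2), every trained predictor $t+\delta$ satisfies
$$t+\delta\in\mathcal C_S^*\quad\text{and}\quad r(t)-H\delta\in\mathcal C_S\qquad\text{for some }S. \tag{3}$$

Above the threshold we can take $\delta=0$ and keep the pattern of $Wr(t)$. The mask then comes from one linear program.

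At width $\Gamma-\Delta$, keeping that pattern costs a squared error of order at least $\Delta^2$ (Appendix A.3). It is cheaper to reverse about $\Delta d$ neurons that are nearly orthogonal to $r(t)$. They have $|\langle w_j,r(t)\rangle|=O(\Delta)$, so the total cost is of order $\Delta^3$. To get the optimal constant, we compute a separating direction without these neurons. We then reverse those whose correlation with it is large compared with their cost.

## 5 Discussion and Future Work

In this model, a mask chosen from the noisy labels makes ridge training as good as any estimator once the network is wide enough. Three questions remain. We have not determined the exact optimal risk far below the threshold, or the constant in Theorem 3(b) at finite noise. The proofs also use linear Gaussian features, and we do not know the corresponding thresholds for nonlinear activations.

## A Theoretical Results

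### A.1 Notation and Tools

We condition on $(X,y,t)$. By passing to subsequences, we may treat them as deterministic with the limits (1). Divide $y$ and $t$ by $\sqrt d$, and write $r=r(t)$. Then $\|t\|^2\to T$, $\|r\|^2\to R$ and $\mathcal E=\inf\|\hat\theta-t\|^2$.

Let $e=r/\|r\|$, and choose a unit vector $e'\perp e$ such that
$$t=\sqrt T\,\bar t+o(1),\qquad \bar t=\cos\phi\;e+\sin\phi\;e' .$$

*Gaussian* means having independent $\mathcal N(0,1/d)$ coordinates. Replacing $w_j$ by $-w_j$ changes no trained predictor, so we may assume $g:=We\ge0$. Then $W=ge^\top+B$, where the rows of $B$ are Gaussian in $e^\perp$ and independent of $g$. The variables $\sqrt d\,g_j$ are independent copies of $|Z|$.

Here $Z,Z'$ denote independent standard normals. We write $x_\pm=\max(\pm x,0)$, and $g_S$ for $g$ with the entries outside $S$ set to zero. The symbol $o(1)$ denotes convergence to zero in probability as $d\to\infty$. We use freely that $\|W\|\le2+\sqrt\gamma$ w.h.p.

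**Gaussian comparison** (Gordon [10] and Slepian; see [15] for this form). Let $G\in\mathbb R^{k\times l}$, $\zeta\in\mathbb R^k$ and $\zeta'\in\mathbb R^l$ be independent and Gaussian. Let $i\mapsto u_i$ be a continuous map from a compact set to the unit sphere of $\mathbb R^l$. For a compact $U\subset\mathbb R^k$ and a continuous $\psi$, put
$$\Phi_i=\max_{z\in U}\{\langle z,Gu_i\rangle+\psi(i,z)\},\qquad \Phi_i'=\max_{z\in U}\{\langle z,\zeta\rangle+\|z\|\langle\zeta',u_i\rangle+\psi(i,z)\}.$$
Then, for every real $c$,
$$\mathbb P(\min_i\Phi_i<c)\le2\,\mathbb P(\min_i\Phi_i'\le c),\qquad \mathbb P(\max_i\Phi_i>c)\le2\,\mathbb P(\max_i\Phi_i'\ge c). \tag{4}$$
No convexity is required.

Define $\Psi(a)=\mathbb E(Z'-a|Z|)_+^2$. This function is positive, decreasing and strictly convex.

**Lemma 4.** *For $a>0$ we have $\Psi(a)\le2/(3\pi a)$. Also,*
$$\max_a\frac{1-\gamma\Psi(a)}{1+a^2}=\Xi(\gamma),\quad\text{attained at }a=\gamma/\pi. \tag{5}$$
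*For $\phi<\pi/2$, put $a_*=\sin^2\phi/\omega$, $\rho_*=\sin\phi\cos\phi/\omega$ and $\Psi_*=\Psi(a_*)$. Then $\Gamma\Psi_*+\rho_*^2=1$ and $C_\phi=\omega^2\Psi_*^3/12$. For all $a,\rho$,*
$$\Gamma\Psi(a)+\rho^2\ \ge\ 1-\frac{2\cos\phi}\omega\,(a\cos\phi-\rho\sin\phi), \tag{6}$$
*with equality only at $(a_*,\rho_*)$.*

*Proof.* The density of $|Z|$ is at most $\sqrt{2/\pi}$, and $\mathbb EZ_+^3=\sqrt{2/\pi}$. This gives the first bound. For $0<\vartheta<\pi$, polar coordinates give
$$\Psi(\cot\vartheta)=\frac{\vartheta-\sin\vartheta\cos\vartheta}{\pi\sin^2\vartheta},\qquad \Psi'(\cot\vartheta)=\frac2\pi(\vartheta\cot\vartheta-1).$$
The ratio in (5) is therefore $\sin^2\vartheta-\frac\gamma\pi(\vartheta-\sin\vartheta\cos\vartheta)$. Its derivative is $2\sin\vartheta(\cos\vartheta-\frac\gamma\pi\sin\vartheta)$, which gives (5).

Since $a_*=\cot\omega$, the two identities follow by substitution. The left side of (6) is strictly convex, with gradient $-\frac{2\cos\phi}\omega(\cos\phi,-\sin\phi)$ at $(a_*,\rho_*)$. As $a_*\cos\phi=\rho_*\sin\phi$, the right side is its tangent plane there. ∎

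### A.2 From Sign Patterns to Masks

If $\beta$ has pattern $S$, then
$$\langle g,|\beta|\rangle\le\langle g,\beta\rangle+2\|g_S\|\|\beta\|. \tag{7}$$

**Lemma 5.** *Fix $K>0$. W.h.p., every $\beta\in\mathbb R^p$ satisfies*
$$\big|\,\|HW^\top\beta\|-\sqrt\chi\,\|\beta\|\,\big|\le C_H\Big(\sqrt{\gamma/K}\,\|\beta\|+(K+1)\langle g,|\beta|\rangle\Big).$$
*The same holds with $(H,\chi,C_H)$ replaced by $(I,1,1)$.*

*Proof.* Take $\|\beta\|=1$ and condition on $g$. Replacing $W$ by $B$ changes the norm by at most $C_H\langle g,|\beta|\rangle$.

Apply (4) with $G=B^\top$, and with $U$ the image of the unit ball under $H$, projected onto $e^\perp$. The auxiliary counterpart of $\|HB^\top\beta\|$ lies within $C_H|\langle\zeta',\beta\rangle|$ of $\|H\zeta\|=\sqrt\chi+o(1)$. Moreover,
$$|\langle\zeta',\beta\rangle|\le\|(|\zeta'|-Kg)_+\|+K\langle g,|\beta|\rangle,\qquad \|(|\zeta'|-Kg)_+\|^2\to2\gamma\Psi(K)<\gamma/K.$$
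Take $\psi=C_HK\langle g,|\beta|\rangle$ in the first inequality of (4), and its negative in the second. The proof for $I$ is identical. ∎

The next lemma gives the cost of reversing the signs in $S$.

**Lemma 6.** *On the event of Lemma 5, the following hold for every $S$.*

*(i) If $r-H\delta\in\mathcal C_S$, then*
$$\|\delta\|\ge\frac{\|r\|\,\|g_S\|}{\sqrt\chi+C_H\big(\sqrt{\gamma/K}+(K+1)\|g_S\|\big)} .$$

*(ii) If the denominator below is positive, there is $\delta$ with $r-H\delta\in\mathcal C_S$ and*
$$\|\delta\|\le\varrho:=\frac{\|r\|\,\|g_S\|}{\sqrt\chi-C_H\big(\sqrt{\gamma/K}+2(K+1)\|g_S\|\big)} .$$

*Proof.* For (i), note that
$$0\ge\langle g_S,W(r-H\delta)\rangle\ge\|r\|\|g_S\|^2-\|HW^\top g_S\|\|\delta\|,$$
and apply Lemma 5 to $\beta=g_S$.

If (ii) fails, separate $\mathcal C_S$ from the compact convex set $\{r-H\delta:\|\delta\|\le\varrho\}$. This gives $\beta$ with pattern $S$ and
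$$\|r\|\langle g,\beta\rangle+\varrho\|HW^\top\beta\|<0 .$$
In particular $\langle g,\beta\rangle<0$. Then (7) and Lemma 5 give
$$\varrho\|HW^\top\beta\|\ge\|r\|\|g_S\|\|\beta\|\ge-\|r\|\langle g,\beta\rangle,$$
a contradiction. ∎

**Lemma 7.** *There is $c>0$, uniform for $\gamma$ in compact subsets of $(0,\infty)$, with the following property. Let $t+\delta=W^\top\beta$, where $\beta$ has a pattern $S$ with $\|g_S\|\le c$. Suppose that $\beta_j\langle w_j,r'\rangle\ge0$ for all $j$, where either*

*(i) $r'=r-H\delta$ and $\|\delta\|\le c$, or*

*(ii) $r'=r-\delta$, $\|\delta\|=O(1)$ and $\|H-I\|\to0$.*

*Then some $(M,\lambda)$ satisfies $\hat\theta(M,\lambda)=t+\delta+o(1)$.*

*Proof.* Apply Lemma 5 for $I$ with $K=16\gamma$. Together with (7) and $\langle g,\beta\rangle\le\|W^\top\beta\|$, it shows that $\|\beta\|=O(1)$ if $c$ is small.

Put $z=Wr'$, $\epsilon=\sqrt3\|\mu\|_\infty/\|\mu\|=o(1)$ and $\lambda_0=\epsilon\|\mu\|^2/3$. The numbers $\mu_i^2/\lambda_0$ are at most $\epsilon$ and sum to $3/\epsilon$. Let $\bar s_j=\min(\beta_j/z_j,1/\epsilon)$, with $\bar s_j=1/\epsilon$ if $z_j=0$. By keeping an initial segment of column $j$ of the mask, we can arrange that $s_j\in[\bar s_j+\epsilon,\bar s_j+2\epsilon]$.

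Let $\iota_j=\beta_j-s_jz_j$. If $|\beta_j|\ge s_j|z_j|$, then $s_j\ge1/\epsilon$ and $|\iota_j|\le|\beta_j|$. Otherwise $|\iota_j|\le2\epsilon|z_j|$ and $s_j\ge\epsilon$. Hence
$$\sum_j\iota_j^2/s_j\le\epsilon(\|\beta\|^2+4\|z\|^2)=o(1).$$

Write the trained coefficients as $\beta+\beta'$, and put $r''=r-H\delta-r'$. By (2),
$$\beta_j'+\iota_j=s_j\langle w_j,r''-HW^\top\beta'\rangle .$$
Multiply by $\beta_j'/s_j$, sum over $j$, and use $-2\iota_j\beta_j'\le\iota_j^2+\beta_j'^2$. This gives
$$\frac12\sum_j\frac{\beta_j'^2}{s_j}+\|H^{1/2}W^\top\beta'\|^2\le o(1)+\|r''\|\,\|W^\top\beta'\|.$$
In case (ii), $r''=o(1)$, so $W^\top\beta'=o(1)$ as required.

In case (i), $r''=0$, so both terms on the left are $o(1)$. Since $\sum_js_jz_j^2\le\langle\beta,z\rangle+2\epsilon\|z\|^2=O(1)$, Cauchy–Schwarz gives $\langle|z|,|\beta'|\rangle=o(1)$. Also $z=\|r\|g-WH\delta$, so
$$\langle g,|\beta'|\rangle\le o(1)+O(c)\|\beta'\|.$$
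Lemma 5 with $K=16\gamma C_H^2/\chi$ now gives $\frac34\sqrt\chi\|\beta'\|\le o(1)+O(c)\|\beta'\|$. For small $c$, this forces $\beta'=o(1)$. ∎

### A.3 Proof of Theorem 1: Lower Bounds

**Lemma 8.** *Fix $a\in\mathbb R$, $\rho\in[0,1)$ and $\varepsilon>0$ with*
$$\gamma\Psi(a)+\Big(a_+\varepsilon+\big(12\gamma^2\varepsilon^2/\pi^2\big)^{1/6}\Big)^2<1-\rho^2. \tag{8}$$
*W.h.p., every $S$ with $\|g_S\|\le\varepsilon$ satisfies*
$$\operatorname{dist}(\bar t,\mathcal C_S^*)\ge\frac{\rho\sin\phi-a\cos\phi}{\sqrt{1+a^2}} .$$

*Proof.* Consider the vectors $v=ae-\rho e'+z$ with $z\perp e,e'$ and $\|z\|^2=1-\rho^2$. It suffices to show that every unit $\beta$ with an admissible pattern has $\langle W^\top\beta,v\rangle\ge0$ for some such $v$. Indeed, $\langle\bar t,v\rangle=a\cos\phi-\rho\sin\phi$ and $\|v\|^2=1+a^2$.

Condition on $g$ and $We'$, and apply (4) to $\min_\beta\max_z\langle W^\top\beta,v\rangle$. The auxiliary value at $\beta$ is
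$$\sqrt{1-\rho^2}\,\|\zeta\|-\langle h-ag,\beta\rangle,\qquad h=\rho We'-\sqrt{1-\rho^2}\,\zeta' .$$
The vector $h$ is Gaussian and independent of $g$. For a unit $\beta$ with pattern $S$,
$$\langle h-ag,\beta\rangle\le\Big(\|(h-ag)_+\|^2+\big(a_+\varepsilon+\|(h_-)_S\|\big)^2\Big)^{1/2}.$$
The first squared norm tends to $\gamma\Psi(a)$. For any $\tau>0$, uniformly in $S$,
$$\|(h_-)_S\|^2\le\sum_j\Big((h_j)_-^2-\frac{g_j^2}{\tau^2}\Big)_++\frac{\varepsilon^2}{\tau^2}\le\frac{4\gamma\tau}{3\pi}+\frac{\varepsilon^2}{\tau^2}+o(1).$$
The last step uses the law of large numbers and the density bound for $|Z|$. At $\tau^3=3\pi\varepsilon^2/(2\gamma)$, the right side is $(12\gamma^2\varepsilon^2/\pi^2)^{1/3}+o(1)$. By (8), the auxiliary minimum exceeds a positive constant w.h.p. ∎

Every trained predictor satisfies (3). Use Lemma 8 when $\|g_S\|\le\varepsilon$, and Lemma 6(i) otherwise. Under (8), this gives for every $K>0$
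$$\sqrt{\mathcal E}\ \ge\ \min\left\{\frac{\sqrt T(\rho\sin\phi-a\cos\phi)}{\sqrt{1+a^2}},\ \frac{\sqrt R\,\varepsilon}{\sqrt\chi+C_H\big(\sqrt{\gamma/K}+(K+1)\varepsilon\big)}\right\}-o(1). \tag{9}$$

**Part (b).** If $\phi<\pi/2$, take $\rho=\rho_*$ and $a$ slightly below $a_*$. If $\phi\ge\pi/2$, take $\rho=1/2$ and $a$ large. In both cases (8) holds for small $\varepsilon$, and both terms in (9) are positive.

**Part (c), lower bound.** Let $\Delta=\Gamma-\gamma$ and fix $\nu\in(0,1)$. Take
$$\rho=\rho_*,\qquad a=a_*-\Delta^{5/4},\qquad \varepsilon^2=(1-\nu)^3C_\phi\Delta^3,\qquad K=1/\Delta .$$
As $\Delta\to0$, the left side of (8) is
$$1-\rho_*^2-\Psi_*\Delta+(1-\nu)\Psi_*\Delta+O(\Delta^{5/4}),$$
so (8) holds for small $\Delta$. The first term in (9) has order $\Delta^{5/4}$. The second is smaller and is asymptotic to $\sqrt{R/\chi}\,\varepsilon$. Since $\nu$ is arbitrary, the bound follows. ∎

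Taking instead $a=a_*-c\Delta$, with $c$ and $\varepsilon$ small, Lemma 8 gives $\operatorname{dist}(\bar t,\mathcal C_\emptyset^*)\ge c'\Delta$. This is the quadratic cost of keeping all signs that was mentioned in Section 4.

### A.4 Proof of Theorem 1: Upper Bounds

Fix $b\in[0,1]$ and let $J=\{j:\sqrt d\,g_j\ge b\}$. Write $B_J$ for the rows of $B$ indexed by $J$. Define
$$\mathcal K=\{v:\langle w_j,v\rangle\ge0\text{ for all }j\in J\},\qquad \Lambda(v)=\frac{\sqrt d}p\sum_{j\in J}\langle w_j,v\rangle,$$
$$\Psi_b(a)=\mathbb E\big[(Z'-a|Z|)_+^2;\,|Z|\ge b\big],\qquad \ell_b(a)=\mathbb E\big[(Z'+a|Z|)_+;\,|Z|\ge b\big].$$
We always decompose $v=ae+u$ with $u\perp e$. We call $v$ *normalized* if $\|u\|=1$, and then put $\rho=-\langle u,e'\rangle$. Thus $\langle v,\bar t\rangle=a\cos\phi-\rho\sin\phi$.

For $v\in\mathcal K$, the inequality $\langle g_J,Wv\rangle\ge0$ gives
$$a\ge-\|W\|\,\|u\|/\|g_J\|=-O(\|u\|). \tag{10}$$

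**Lemma 9.** *Fix $A>0$, and let $P$ project onto a subspace of $e^\perp$ of dimension at most two, independent of $(g,B_J)$. Uniformly over normalized $v\in\mathcal K$ with $|a|\le A$,*
$$\gamma\Psi_b(a)+\gamma\big(\Lambda(v)-\ell_b(a)\big)^2+\|Pu\|^2\le1+o(1).$$

*Proof.* Fix $\nu>0$ and condition on $g$ and $P$. Consider the triples $(a,u,k)$ with $|a|\le A$, $\|u\|=1$, $k\in\mathbb R_+^J$ and $\|k\|\le(2+\sqrt\gamma)(1+A)$. Keep those for which the left side above, with $\frac{\sqrt d}p\sum_jk_j$ in place of $\Lambda(v)$, is at least $1+\nu$. They form a compact set. We must show that w.h.p. $\|B_Ju+ag_J-k\|>0$ on this set.

By (4), it suffices to bound $\|h-k\|+\langle\zeta',u\rangle$ from below, where $h=\zeta+ag_J\in\mathbb R^J$. Since $k\ge0$,
$$\|h-k\|^2\ge\|h_-\|^2+\|h_+-k\|^2\ge\|h_-\|^2+\frac1p\Big(\sum_{j\in J}\big((h_j)_+-k_j\big)\Big)^2 .$$
Uniformly in $|a|\le A$, we have $\|h_-\|^2\to\gamma\Psi_b(a)$ and $\frac{\sqrt d}p\sum_j(h_j)_+\to\ell_b(a)$. Hence
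$$\|h-k\|^2\ge1+\nu-\|Pu\|^2-o(1).$$
Also $\|P\zeta'\|=o(1)$, so $\langle\zeta',u\rangle\ge-\sqrt{1-\|Pu\|^2}-o(1)$. The auxiliary minimum is thus at least $\sqrt{1+\nu}-1-o(1)$. ∎

For the rest of this subsection, $\phi<\pi/2$. Call a nonzero $v\in\mathcal K$ an *$\eta$-obstruction* if $\langle v,\bar t\rangle\le\eta\|v\|$.

If $\eta\le\frac12\cos\phi$, this inequality implies $a\le3\|u\|/\cos\phi$. With (10), it follows that every such obstruction can be normalized, and then satisfies $|a|\le A$. The constant $A$ is uniform in $b$ and locally uniform in $\gamma$. By duality, for $S$ disjoint from $J$,
$$\mathcal C_S\text{ contains no }\eta\text{-obstruction}\ \Longrightarrow\ \mathcal C_S^*\supseteq\{x:\|x-\bar t\|\le\eta\}. \tag{11}$$

**Part (a) for $\gamma>\Gamma$.** Take $b=0$, and let $P$ project onto $e'$. By Lemma 9 and (6), a normalized $\eta$-obstruction would satisfy
$$1+o(1)\ge\gamma\Psi(a)+\rho^2\ge1-O(\eta)+(\gamma-\Gamma)\Psi(A).$$
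This is impossible for a small fixed $\eta$. So $t\in\mathcal C_\emptyset^*$ w.h.p. by (11). Apply Lemma 7(i) with $\delta=0$.

**Part (c), upper bound.** Let $\gamma=\Gamma-\Delta$ and fix $\nu>0$. Choose $L$ so large that
$$1+\nu':=(1+\nu)\,\frac{\mathbb E[Z_+^2\min(Z_+,L)]}{\mathbb EZ_+^3}>1,$$
and set
$$\tau=\tfrac12(1+\nu)\,\omega\Psi_*\Delta,\qquad b=L\tau,\qquad \eta=\Delta^{5/4}.$$
Below, $O(\cdot)$ and $o_\Delta(\cdot)$ denote deterministic bounds as $\Delta\to0$, with $\nu$ and $L$ fixed. They hold w.h.p. for each fixed small $\Delta$, and they absorb terms that vanish as $d\to\infty$. Uniformly in $|a|\le A$,
$$\Psi_b(a)=\Psi(a)-\tfrac12\mathbb P(|Z|<b)+O(\Delta^2). \tag{12}$$

*Step 1: all obstructions are nearly parallel.* Let $v$ be a normalized $O(\eta)$-obstruction. Lemma 9 and (12) give
$$\Gamma\Psi(a)+\rho^2+\gamma\big(\Lambda(v)-\ell_b(a)\big)^2\le1+O(\Delta).$$
The right side of (6) is at least $1-O(\eta)$. So both the gap in (6) and the squared term above are $O(\Delta)$. By compactness and the equality case of (6),
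$$a=a_*+o_\Delta(1),\qquad \Lambda(v)=\ell_*+o_\Delta(1),\qquad\text{where }\ell_*=\ell_0(a_*)>0. \tag{13}$$

Now let $v=ae+u$ and $v'=a'e+u'$ be normalized $\eta$-obstructions. Since $\Lambda(e)=\mathbb E|Z|+o_\Delta(1)$,
$$\Lambda(u+u')=2\big(\ell_*-a_*\mathbb E|Z|\big)+o_\Delta(1)=2\,\mathbb E(Z'+a_*|Z|)_-+o_\Delta(1).$$
The expectation is positive and $\Lambda$ has bounded norm, so $\|u+u'\|$ is bounded away from zero. Therefore $(v+v')/\|u+u'\|$ is a normalized $O(\eta)$-obstruction. Applying (13) to it, and to $v$ and $v'$, gives $\|u+u'\|=2-o_\Delta(1)$. That is,
$$\langle u,u'\rangle=1-o_\Delta(1). \tag{14}$$

*Step 2: choosing the reversed neurons.* By Lemma 8 with the parameters of part (b), $\bar t\notin\mathcal C_\emptyset^*$ w.h.p. Since $\mathcal C_\emptyset\subseteq\mathcal K$, the projection of $-\bar t$ onto $\mathcal K$ is then nonzero, and it is a $0$-obstruction. Normalize it and call its $e^\perp$ component $u_0$. If this is not possible, put $u_0=e'$.

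The vector $u_0$ depends only on $(g,B_J)$. Given these, the variables $k_j=\langle w_j,u_0\rangle$ for $j\notin J$ are independent $\mathcal N(0,1/d)$. Define
$$S=\{j\notin J:\ g_j\le\tau k_j\}.$$
By the law of large numbers and the density bound for $|Z|$,
$$\|g_S\|^2\le\frac{2\gamma\tau^3}{3\pi}+o(1)\le(1+\nu)^3C_\phi\Delta^3+o(1). \tag{15}$$

*Step 3: $\mathcal C_S$ contains no $\eta$-obstruction.* Put $\beta_j=-k_j$ if $j\in S$, or if $j\notin J$ and $k_j<0$. Put $\beta_j=0$ otherwise. Then $\beta$ has pattern $S$, and $\|\beta\|^2$ converges to
$$\begin{aligned}N&=\frac\gamma2\,\mathbb P(|Z|<b)+\gamma\,\mathbb E\big[Z'^2;\ |Z|\le\tau\min(Z',L)\big]\\&=\frac\gamma2\,\mathbb P(|Z|<b)+(1+\nu')\Psi_*\Delta+o_\Delta(\Delta).\end{aligned} \tag{16}$$
In particular, $N$ has order $\Delta$.

Given $(g,B_J,k)$, the components of the rows $w_j$, $j\notin J$, orthogonal to $e$ and $u_0$ are still Gaussian. Hence
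$$W^\top\beta=\langle g,\beta\rangle e-\|\beta\|^2u_0+\|\beta\|\xi,$$
where $\xi$ is conditionally Gaussian in $\{e,u_0\}^\perp$. Add to $\xi$ an independent $\mathcal N(0,1/d)$ multiple of $u_0$. This changes the identity by $o(1)$, and makes $\xi$ Gaussian in $e^\perp$ and independent of $(g,B_J)$. Also,
$$|\langle g,\beta\rangle|\le\|g_{J^c}\|\|\beta\|=O(\Delta^2).$$

Suppose $v\in\mathcal C_S$ is a normalized $\eta$-obstruction. Then $\langle W^\top\beta,v\rangle\ge0$. By (14), this forces
$$\langle\xi,u\rangle^2\ge N-o_\Delta(\Delta).$$
Apply Lemma 9 to the span of $e'$ and $\xi$, which are asymptotically orthonormal. It gives
$$\gamma\Psi_b(a)+\rho^2+N\le1+o_\Delta(\Delta).$$
By (12) and (16), this becomes
$$\gamma\Psi(a)+\rho^2\le1-(1+\nu')\Psi_*\Delta+o_\Delta(\Delta).$$
But (6) and (13) give $\gamma\Psi(a)+\rho^2\ge1-\Psi_*\Delta-o_\Delta(\Delta)$. For small $\Delta$ this is a contradiction.

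*Step 4: the mask.* By (15) and Lemma 6(ii) with $K=1/\Delta$, there is $\delta$ with $r-H\delta\in\mathcal C_S$ and
$$\|\delta\|^2\le(1+o_\Delta(1))(1+\nu)^3C_\phi(R/\chi)\Delta^3 .$$
This norm is $O(\Delta^{3/2})$, which is much smaller than $\eta$. So Step 3 and (11) give $t+\delta\in\mathcal C_S^*$. Lemma 7(i) produces a mask with $\hat\theta=t+\delta+o(1)$. Since $\nu$ is arbitrary, part (c) follows.

**Part (a) for $\gamma=\Gamma$.** Entire columns can be masked, so $\mathcal E$ is nonincreasing in $p$. Apply part (c) and let $\Delta\to0$. ∎

### A.5 Proof of Theorem 2

We return to the original scaling. Since $n/d\to\infty$, we have $\|H-I\|\to0$. The least squares estimate is
$$\theta_{\rm LS}=\theta+\sqrt\kappa H^{-1/2}\zeta,$$
where $\zeta\sim\mathcal N(0,I)$ is independent of $(X,\theta)$. Given $X$, it is sufficient for $\theta$. Also $r(t)=H(\theta_{\rm LS}-t)$.

Let $t=\mathbb E[\theta\mid X,y]$. Let $Y=\Theta+\sqrt\kappa Z$ and $D(Y)=\mathbb E[\Theta\mid Y]$, and put $t^\circ=D(\theta+\sqrt\kappa\zeta)$ coordinatewise. We first show that $\|t-t^\circ\|^2/d\to0$. Measure distances by $(\mathbb E[\|\cdot\|^2\mid X]/d)^{1/2}$.

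We have $\kappa H^{-1}\succeq(1-o(1))\kappa I$. Adding independent noise cannot lower the Bayes risk, and $m$ is continuous in $\kappa$ [11]. So $t$ has risk at least $m-o(1)$.

Given $\nu>0$, choose a Lipschitz $\tilde D$ with $\mathbb E(\tilde D(Y)-D(Y))^2\le\nu$. The estimator $\tilde D(\theta_{\rm LS})$ is within $\sqrt\nu+o(1)$ of $t^\circ$, and it has risk at most $m+\nu+o(1)$. By the Pythagorean identity for conditional expectations, it is also within $\sqrt\nu+o(1)$ of $t$. Letting $\nu\to0$ proves the claim, and shows that the Bayes risk tends to $m$.

Now $\mathbb ED(Y)^2=1-m$ and $\mathbb E[YD(Y)]=\mathbb E[Y\Theta]=1$. The law of large numbers gives (1) with
$$\chi=1,\qquad T=1-m,\qquad R=\kappa-m,\qquad \tfrac1d\langle t,r(t)\rangle\to m .$$
Here $0<m\le\kappa/(1+\kappa)$, so the angle is the stated $\phi$ and is acute.

The Pythagorean identity also gives
$$\mathrm{Risk}^*=\tfrac1d\,\mathbb E\|t-\theta\|^2+\mathbb E\,\mathcal E(t).$$
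The empty mask shows that $\mathcal E(t)\le\|t\|^2/d\le\mathbb E[\|\theta\|^2/d\mid X,y]$, which is uniformly integrable. So the conclusions of Theorem 1 pass to expectations.

Finally, $\phi=0$ is equivalent to $m=\kappa/(1+\kappa)$, and hence to $D(Y)=Y/(1+\kappa)$. If $p_Y$ is the density of $Y$, then $D(Y)=Y+\kappa(\log p_Y)'(Y)$. So this holds exactly when $Y$ is Gaussian, which by characteristic functions means that $\Theta$ is Gaussian. In that case $C_0=\pi^2/384$ and $\kappa-m=\kappa^2/(1+\kappa)$. ∎

### A.6 Proof of Theorem 3

For $t=\theta$ we have $r(t)=\sqrt\kappa H^{1/2}\zeta$. So (1) holds with $T=\chi=1$, $R=\kappa$ and $\phi=\pi/2$, and we may take $C_H=2$. We use the scaling of Appendix A.1.

**Part (a).** Let $t+\delta=W^\top\beta$, with $\beta\ge0$, be the projection of $t$ onto $\mathcal C_\emptyset^*$. The optimality conditions give
$$\delta\in\mathcal C_\emptyset,\qquad \beta_j\langle w_j,\delta\rangle=0,\qquad \|\delta\|^2=-\langle\delta,t\rangle .$$
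Thus $\beta_j\langle w_j,r-\delta\rangle=\beta_j\|r\|g_j\ge0$. Lemma 7(ii) gives $\mathcal E\le\|\delta\|^2+o(1)$.

If $\delta$ is a multiple of $e$, then $\|\delta\|=o(1)$. Otherwise $\delta$ is a positive multiple of a normalized $v=ae+u\in\mathcal C_\emptyset$, and
$$\|\delta\|=\frac{\rho}{\sqrt{1+a^2}}+o(1).$$
Take $A=\Xi(\gamma)^{-1/2}$. If $|a|>A$, then $\|\delta\|^2\le\Xi(\gamma)+o(1)$ directly. If $|a|\le A$, the same bound follows from Lemma 9 with $b=0$ and from (5).

For the lower bound, take $a=\gamma/\pi$, take $\rho^2$ slightly below $1-\gamma\Psi(a)$, and choose $\varepsilon$ small enough for (8). By (5), the first term in (9) can be made arbitrarily close to $\sqrt{\Xi(\gamma)}$. With $K=1$, the second term exceeds it once $\kappa$ is large.

**Part (b).** Take $a=K=\gamma$, $\rho=1/2$ and $\varepsilon=1/(10\gamma)$. The left side of (8) is less than $0.6$, so (9) gives
$$\sqrt{\mathcal E(\theta)}\ge\min\Big\{\frac1{3\gamma},\ \frac{\sqrt\kappa}{34\gamma}\Big\}-o(1).$$

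For the upper bound, part (a) gives $\mathcal E(\theta)\le\pi^2/(3\gamma^2)+o(1)$. It remains to prove a bound of order $\kappa/\gamma^2$. Let
$$\epsilon^2=\kappa\Big(\frac\gamma\pi\tan\frac\pi\gamma-1\Big),$$
which is $O(\kappa/\gamma^2)$ for $\gamma\ge3$. If $\epsilon\ge1$, the empty mask has test loss at most $\epsilon^2+o(1)$. Otherwise, the target $(1-\epsilon)\theta$ has an acute angle with
$$\sin^2\phi=\frac\kappa{\kappa+\epsilon^2}=\frac\pi\gamma\cot\frac\pi\gamma .$$
Its threshold is therefore $\gamma$. Theorem 1(a) gives $\mathcal E(\theta)\le\epsilon^2+o(1)$. ∎
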